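# THE LEAST NUMBER OF MONOTONE SWEEPS IN A STABLE ORDERING OF THE CHEBYSHEV PARAMETERS IN RICHARDSON'S METHOD

Claude

*Autonomous unpublished manuscript*

ORDERINGS of the Chebyshev parameters obtained by interleaving $b$ monotone sequences are studied, in the worst case over self-adjoint positive problems with condition number at most $1/\xi$. The least $b$ for which such orderings can be stable, uniformly in the number of iterations, is asymptotic to $\ln 2/(2\sqrt\xi)$ as $\xi\to0$. When each sequence consists of consecutive parameters, the least exponential rate of growth of errors is found, with a constant which is exact as $b\to\infty$.

The growth of rounding errors in Richardson's method depends on the order in which its $n$ parameters are used. Lebedev and Finogenov [2] showed that the early rules, such as Young's [1], leave the method unstable. Stable recursive orderings for $n=2^p$ appear in [2, 3], and Nikolaev and Samarskii [4] extended the construction to every $n$.

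The authors of [4] also tested simpler orderings, made of blocks of $b=1,2,4,8$ parameters. They observed that longer blocks postpone overflow, and concluded that short blocks suffice for moderate problems. Their block orderings interleave $b$ monotone sequences. Here we determine what can be achieved by any ordering of this complexity, with the lengths, directions and interleaving of the sequences all chosen freely. For large $b$ and small $b\sqrt\xi$, the exponent of growth of the block orderings can be divided by four, and by no more, if each sequence consists of consecutive parameters. Without that restriction the best exponent has order $n/b^2$ in place of $n/b$. The threshold of stability is asymptotically the same in both cases.

Later work has dealt with other questions. Agarwal, Goel and Zhang [5] bounded all the partial products of the recursive ordering. Pasechnyuk-Vilensky and Takáč [6] proved a lower bound, valid for every ordering, on the sensitivity to a variation of the operator with time. We know of no earlier sharp bound for the classes considered here. Our lower bounds rest on an inequality for logarithmic potentials, of which Dubinin's hedgehog inequality [7] is a limiting case.

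Section 1 contains the definitions and theorems. The lower bounds are proved in Section 2, and an ordering which attains them is constructed in Section 3. In Section 4 the results are compared with the block orderings of [4].

## 1. Statement of the problem

1. Let $A$ and $B$ be self-adjoint positive definite operators in a Hilbert space, with $\gamma_1B\le A\le\gamma_2B$ and $0<\gamma_1<\gamma_2$. The equation $Au=f$ is solved by the scheme

$$B\,\frac{y_k-y_{k-1}}{\tau_k}+Ay_{k-1}=f,\qquad k=1,\dots,n .$$

Put

$$\xi=\frac{\gamma_1}{\gamma_2},\qquad \eta=\ln\frac{1+\sqrt\xi}{1-\sqrt\xi},$$

so that $\eta\sim2\sqrt\xi$ as $\xi\to0$. The numbers $(2i-1)\pi/(2n)$, $i=1,\dots,n$, are called the *nodes of order* $n$. An *ordering* is a permutation $\beta_1,\dots,\beta_n$ of them. It defines the Chebyshev parameters by

$$\tau_k^{-1}=\tfrac12(\gamma_2-\gamma_1)(\cosh\eta-\cos\beta_k).$$

An error made at level $j$ is carried to level $k$ by the resolving operator $T_{k,j}$. We write

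$$\|T_{k,j}\|=\max_{\theta}\prod_{i=j+1}^k\frac{|\cos\theta-\cos\beta_i|}{\cosh\eta-\cos\beta_i},\qquad K=\max_{0\le j\le k\le n}\|T_{k,j}\|\ge1. \tag{1.1}$$

Thus $\|T_{k,j}\|$ is the greatest energy norm of this operator over all admissible $A$ and $B$. It is attained when the spectrum of $B^{-1}A$ fills $[\gamma_1,\gamma_2]$. All our lower bounds refer to this worst case.

For fixed $\xi$, a family of orderings, given for infinitely many $n$, is *stable* if $\sum_{j=0}^k\|T_{k,j}\|$ is bounded independently of $k$ and $n$. Since $\tau_j\le1/\gamma_1$, this is the definition of [4] for unperturbed operators.

2. **Definition.** An ordering *has $b$ sweeps* if it can be partitioned into at most $b$ monotone subsequences. It is a *$b$-shuffle* if this can be done so that each subsequence consists of consecutive nodes.

The natural orderings are 1-shuffles, Young's ordering is a 2-shuffle, and the orderings of [4] with blocks of length $b$ are $b$-shuffles (see Section 4).

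We introduce the functions

$$\Lambda(t)=\int_0^t\ln\Bigl(2\cos\frac{\pi u}{2}\Bigr)du,\qquad L(s)=\sup_{r=2,3,\dots}\Bigl[\Lambda\Bigl(\frac1r\Bigr)-\frac sr\Bigr], \tag{1.2}$$

where $0\le t\le1$ and $s\ge0$. The function $\Lambda$ is concave, $\Lambda(0)=\Lambda(1)=0$, $\Lambda'(0)=\ln2$, and $0\le\Lambda'\le\ln 2$ on $[0,2/3]$. Hence $L$ is non-increasing, positive for $s<\ln2$ and zero for $s\ge\ln2$. Also $L(0)=\Lambda(1/2)=G/\pi$, where $G=0.9159\ldots$ is Catalan's constant.

3. We now state the results.

### Theorem 1

*For all $n$, $b$ and $\xi$, every $b$-shuffle satisfies*

$$K\ge\frac13\exp\Bigl(\frac nb\,L(b\eta)\Bigr).$$

### Theorem 2

*There are absolute constants $b_0$ and $C$ with the following property. For all $b\ge b_0$, $n$ and $\xi$ there is a $b$-shuffle for which*

$$\ln K\le\frac nb\bigl(L(b\eta)+Cb^{-1/8}\bigr)+C\ln^2b. \tag{1.3}$$

*If $b\eta\ge\ln2$, this shuffle does not depend on $\xi$, and for all $j\le k$*

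$$\ln\|T_{k,j}\|\le C\ln^2b-\frac{k-j}{b}\bigl(b\eta-\ln2-Cb^{-1/8}\bigr). \tag{1.4}$$

Together these theorems give the least value $K_*$ of $K$ over all $b$-shuffles:

$$\ln K_*=\frac nb\bigl(L(b\eta)+o(1)\bigr)\qquad\text{as } b\to\infty,\quad \frac{n}{b\ln^2b}\to\infty,$$

uniformly in $\xi$. If the sweeps may skip nodes, the growth can be slower.

### Theorem 3

(a) *If $\varepsilon=\ln2-b\eta>0$, every ordering with $b$ sweeps satisfies*

$$\ln K\ge\frac{\varepsilon^{7/2}}{300}\,\frac n{b^2}-1 .$$

(b) *If $b/4$ and $8n/b^2$ are integers, there is an ordering with $b$ sweeps such that $K\le n^4\,4^{16n/b^2+2b}$ for every $\xi$.*

### Corollary

*Let $b_*(\xi)$ be the least $b$ for which a stable family of orderings with $b$ sweeps exists. Then $b_*(\xi)\ge\ln2/\eta$ for every $\xi$, and*

$$b_*(\xi)\sim\frac{\ln2}{2\sqrt\xi}\qquad(\xi\to0).$$

*The same holds for $b$-shuffles.*

Indeed, Theorem 3(a) excludes stability when $b\eta<\ln2$. By (1.4), there is a stable family of shuffles as soon as $b\ge b_0$ and $b\eta>\ln2+Cb^{-1/8}$.

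*Note.* At the threshold, (1.4) gives stability constants $\exp O(\ln^2(1/\xi))$. Those of the recursive ordering for $n=2^p$ are polynomial in $1/\xi$ [4, 5]. Theorem 2 serves to show that the lower bounds are exact, and we have not tried to make $b_0$ or $C$ small.

## 2. Lower bounds for the resolving operators

1. For a measure $\mu$ on $[0,\pi]$ put

$$W_\mu(z)=\int\ln|1-2z\cos\varphi+z^2|\,d\mu(\varphi),\qquad|z|\le1 .$$

The integrand equals $\ln|1-ze^{i\varphi}|+\ln|1-ze^{-i\varphi}|$. A set of nodes is identified with its counting measure. We call $S=\{\beta_{j+1},\dots,\beta_k\}$ a *segment*. By (1.1),

$$\ln\|T_{k,j}\|=\max_{|z|=1}W_S(z)-W_S(e^{-\eta})-(k-j)\eta. \tag{2.1}$$

For the set of all nodes, $W=\ln|1+z^{2n}|$. Hence, if the ordering is cut into $r$ segments $S_1,\dots,S_r$, some possibly empty, then

$$r\ln K\ge\sum_{i=1}^r\max_{|z|=1}W_{S_i}(z)-n\eta-\ln2. \tag{2.2}$$

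2. Let $\sigma$ be normalized arc length on the unit circle. For a measure $\nu$ on the circle put

$$U_\nu(z)=\int\ln|1-z\bar\zeta|\,d\nu(\zeta),\qquad F_\nu(z)=\int\frac{z\bar\zeta}{1-z\bar\zeta}\,d\nu(\zeta)=\sum_{l\ge1}\hat\nu(l)z^l .$$

When $\nu$ is the restriction of $\sigma$ to a set $E$, we write $U_E$, $F_E$, $\hat E(l)$. Observe that $\sigma(E)+2\operatorname{Re}F_E$ is the Poisson integral of the indicator $1_E$.

### Lemma 1

*Let $0<t<1$.*

(a) *If $E$ is a union of at most $m$ non-degenerate closed arcs and $\sigma(E)=t$, then $U_E\ge\Lambda(t)/m$ at some point of the circle outside $E$.*

(b) *If $\nu$ is a probability measure with at most $m$ points in its support, there is a set $E$ with $\sigma(E)=t$ and $\int_EU_\nu\,d\sigma\ge\Lambda(t)/m$.*

As $t\to0$, part (b) gives $\max U_\nu\ge\ln2/m$. This is a form of Dubinin's inequality [7], which bounds the capacity of $m$ unit segments issuing from one point by $4^{-1/m}$; see also [8, 9]. Dubinin's proof uses dissymmetrization. The proof below uses a change of variables in an area integral, and the measure $\nu$ in it is a Clark measure [10].

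*Proof.* We may suppose that $E$ has exactly $m$ components in (a), and that $\nu$ has exactly $m$ atoms in (b). Let $\alpha=\pi(1-t)$ and $I=\{e^{i\varphi}:\alpha\le\varphi\le2\pi-\alpha\}$. Then $\sigma(I)=t$, $U_I(1)=\Lambda(t)$, and

$$F_I(w)=\frac1{2\pi i}\ln\frac{1-we^{i\alpha}}{1-we^{-i\alpha}}.$$

*Step 1.* We show that

$$P(w)=-\operatorname{Re}\Bigl[F_I(w)\,\overline{\Bigl(\frac w{1-w}\Bigr)}\Bigr]\ge0,\qquad|w|<1. \tag{2.3}$$

We have $P=|w/(1-w)|^2\operatorname{Re}[-(1-w)F_I(w)/w]$. The function in the last bracket belongs to the Hardy class $H^2$, so it suffices to check the boundary values. By symmetry take $w=e^{i\theta}$ with $0<\theta<\pi$, $\theta\ne\alpha$. With $y=\cot(\theta/2)\tan(\alpha/2)$,

$$F_I=\frac{1_I-t}2-\frac i{2\pi}\ln\frac{y+1}{|y-1|},\qquad\frac w{1-w}=-\frac12+\frac i2\cot\frac\theta2 .$$

Therefore

$$4P=1_I-t+\frac1\pi\cot\frac\theta2\,\ln\frac{y+1}{|y-1|}.$$

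This is positive on $I$. Outside $I$ we have $y>1$, and the logarithm is at least $2/y$. The last term is then at least $(2/\pi)\tan(\pi t/2)\ge t$. This proves (2.3).

*Step 2.* In each case we complete the data to a triple $E,\nu,\Phi$, where $\Phi$ is a Blaschke product of degree $m$ with $\Phi(0)=0$, and

$$F_E=F_I\circ\Phi,\qquad F_\nu=\frac\Phi{1-\Phi}. \tag{2.4}$$

In case (a) let the arcs be $\varphi_j\le\varphi\le\varphi_j'$. Then

$$R_E(z)=\exp(2\pi iF_E(z))=\prod_{j=1}^m\frac{1-ze^{-i\varphi_j'}}{1-ze^{-i\varphi_j}}$$

is rational of degree $m$. It maps the disc into the half-plane $-\pi t<\arg R<\pi(1-t)$, and the circle into its boundary. The Möbius map $R_I$ takes the disc onto this half-plane. So $\Phi=R_I^{-1}\circ R_E$ is a Blaschke product of degree $m$, $\Phi(0)=0$, and $F_E=F_I\circ\Phi$.

The Herglotz representation $(1+\Phi)/(1-\Phi)=1+2F_\nu$ defines a probability measure $\nu$ on $\Phi^{-1}(1)$. At these points $R_E=R_I(1)=e^{-i\pi t}$. On $E$, however, $R_E$ is $0$, $\infty$, or has argument $\pi(1-t)$. Thus $\nu$ is supported outside $E$.

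In case (b) the function $1+2F_\nu$ is rational of degree $m$, has positive real part in the disc, and is imaginary on the circle apart from its poles. So $\Phi=F_\nu/(1+F_\nu)$ is a Blaschke product of degree $m$ with $\Phi(0)=0$. Put $E=\Phi^{-1}(I)$. The bounded harmonic function $t+2\operatorname{Re}F_I\circ\Phi$ has boundary values $1_E$. Hence $\sigma(E)=t$, and (2.4) holds.

*Step 3.* Since $\hat E(l)=O(1/l)$, termwise integration gives

$$\int U_E\,d\nu=-\operatorname{Re}\sum_{l\ge1}\frac{\hat E(l)\overline{\hat\nu(l)}}l=-\lim_{r\to1}\frac1\pi\iint_{|z|<r}\operatorname{Re}\bigl(F_E\overline{F_\nu}\bigr)\frac{d^2z}{|z|^2}.$$

Let $z_1(w),\dots,z_m(w)$ be the roots of $\Phi(z)=w$. By (2.3), (2.4) and the substitution $w=\Phi(z)$,

$$\int U_E\,d\nu=\frac1\pi\iint_{|w|<1}P(w)\sum_{j=1}^m\Bigl|\frac{z_j'(w)}{z_j(w)}\Bigr|^2d^2w. \tag{2.5}$$

The equation $\Phi(z)=w$ has the form

$$cz\prod_{j<m}(z-a_j)-w\prod_{j<m}(1-\bar a_jz)=0 .$$

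The product of its roots is $\pm w/c$, so $\sum z_j'/z_j=1/w$. By Cauchy's inequality the sum in (2.5) is at least $1/(m|w|^2)$. Since $P\ge0$,

$$\int_EU_\nu\,d\sigma=\int U_E\,d\nu\ge\frac1{\pi m}\iint_{|w|<1} P(w)\frac{d^2w}{|w|^2}=\frac{U_I(1)}m=\frac{\Lambda(t)}m .$$

The last integral is evaluated by (2.5) with $\Phi(z)=z$. Both assertions follow. ∎

3. *Proof of Theorem 1.* The case $n=1$ is trivial, so let $n\ge2$. A segment $S$ of a $b$-shuffle is a union of at most $b$ groups of consecutive nodes. Let $E$ be the union of the closed arcs of length $\pi/n$ centred at $e^{\pm i\beta}$, $\beta\in S$. It has at most $2b$ components, and $\sigma(E)=|S|/n$.

The function $\ln(2\sin(x/2))$ is concave on $(0,2\pi)$. Hence $W_S\ge2nU_E$ at the points of the circle outside $E$. Lemma 1(a) gives

$$\max_{|z|=1}W_S\ge\frac nb\,\Lambda\Bigl(\frac{|S|}n\Bigr).$$

This also holds when $|S|=0$ or $n$, since $W_S(0)=0$.

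For $r\ge2$, cut the ordering into $r$ segments of lengths $\lfloor n/r\rfloor$ or $\lceil n/r\rceil$. Then $|S_i|/n\le2/3$, so $\Lambda(|S_i|/n)\ge\Lambda(1/r)-(\ln2)/n$. By (2.2),

$$\ln K\ge\frac nb\Bigl[\Lambda\Bigl(\frac1r\Bigr)-\frac{b\eta}r\Bigr]-\frac32\ln2 .$$

It remains to take the supremum over $r$ and to note that $2^{3/2}<3$. ∎

4. *Proof of Theorem 3(a).* Consider first a probability measure on an arc of length $h\le\pi$. Concentrate it at its mean angle $\varphi_0$, and let $D(\theta)$ be the resulting increase of its potential $U$ at $e^{i\theta}$. Then $\int D\,d\sigma=0$, and $D\ge0$ outside the arc by concavity. On the arc,

$$D(\theta)\ge\ln\frac{\sin(|\theta-\varphi_0|/2)}{\sin(h/2)}\ge\ln\frac{|\theta-\varphi_0|}h .$$

Hence $\int_ED\,d\sigma\le\int D_+\,d\sigma=\int D_-\,d\sigma\le h/\pi$ for every measurable $E$.

Now let $\mu$ be a probability measure carried by $m$ arcs of length $h$. Concentrating the mass of each arc in this way and applying Lemma 1(b), we obtain

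$$t\max_{|z|=1}U_\mu\ge\frac{\Lambda(t)}m-\frac h\pi. \tag{2.6}$$

Choose

$$t=\tfrac12\sqrt\varepsilon,\qquad Q=\lceil16b\varepsilon^{-3/2}\rceil,\qquad r=\lceil4Q/\varepsilon\rceil\le69\,b\varepsilon^{-5/2}.$$

If $n<r$, the asserted bound is negative and there is nothing to prove. Otherwise cut the ordering into $r$ segments $S_i$ of lengths $n_i\ge\lfloor n/r\rfloor$, and cut $[0,\pi]$ into $Q$ equal cells. Let $S_i$ meet $m_i$ cells.

Along a sweep, the number of the segment and the number of the cell both vary monotonically. So a sweep meets fewer than $Q+r$ pairs (segment, cell). Thus $\sum m_i\le b(Q+r)$, and

$$\sum_i\frac{n_i}{m_i}\ge\Bigl\lfloor\frac nr\Bigr\rfloor\frac{r^2}{b(Q+r)}\ge\frac nb\Bigl(1-\frac Qr\Bigr)-r .$$

Apply (2.6) to the uniform distribution on the points $e^{\pm i\beta}$, $\beta\in S_i$, with $m=2m_i$ and $h=\pi/Q$. This gives

$$\max_{|z|=1}W_{S_i}\ge\frac{\Lambda(t)}t\,\frac{n_i}{m_i}-\frac{2n_i}{tQ}.$$

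Since $\ln\cos x\ge-x^2$ on $[0,\pi/4]$, we have $\ln2-t^2\le\Lambda(t)/t\le\ln2$. Now (2.2) yields

$$r\ln K\ge\frac nb\Bigl(\varepsilon-t^2-\frac Qr-\frac{2b}{tQ}\Bigr)-(r+1)\ln2\ge\frac{\varepsilon n}{4b}-r .$$

Division by $r$ completes the proof. ∎

## 3. Construction of a shuffle with least growth

1. Equality in Lemma 1(a) holds for equal, equally spaced arcs. This suggests moving through $b$ equal intervals of $[0,\pi]$, all in the same direction. Two corrections are needed. First, the pattern does not match its reflection at $0$ and $\pi$, so we fade it out there by using shorter intervals. Secondly, the term $W_S(e^{-\eta})$ in (2.1) must be adjusted so that growth is shared between segments of different lengths. The next lemma supplies this adjustment.

### Lemma 2

*For every $s\ge0$ there is a function $V$ on $[0,1]$, with an absolute Lipschitz constant, such that $V(0)=V(1)=0$ and*

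$$\Lambda(t'-t)-\bigl(V(t')-V(t)\bigr)\le L(s)+s(t'-t),\qquad0\le t\le t'\le1 .$$

*Proof.* Put $\Lambda_1(t)=\int_0^t\max(\Lambda'(u),-c)\,du$. Fix the absolute constant $c\ge1$ so large that $\Lambda_1(1)\le\Lambda(1/2)$; this is possible because $\Lambda(1)=0$. The function $\Lambda_1\ge\Lambda$ is concave, $c$-Lipschitz, and equal to $\Lambda$ on $[0,1/2]$. With $L=L(s)$, it follows that $r\Lambda_1(1/r)-rL\le s$ for all integers $r\ge1$. Define

$$Y(t)=\max\Bigl\{-ct,\ \sup_{r\ge1}\bigl[r\Lambda_1(t/r)-rL\bigr]\Bigr\}.$$

Then $Y$ is $c$-Lipschitz, $Y(0)=0$ and $Y(1)\le s$. Concavity and the Lipschitz bound give

$$r\Lambda_1\Bigl(\frac tr\Bigr)+\Lambda_1(t'-t)\le(r+1)\Lambda_1\Bigl(\frac{t'}{r+1}\Bigr),\qquad-ct+\Lambda_1(t'-t)\le\Lambda_1(t').$$

Hence $Y(t)+\Lambda(t'-t)-L\le Y(t')$. Take $V(t)=Y(t)-tY(1)$. ∎

2. We shall describe the order in continuous time and then round it. Let $\rho$ be the measure $d\varphi/\pi$ on $[0,\pi]$. Note that $W_\rho=0$. All constants in $O(\cdot)$ are absolute.

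### Lemma 3

*Let $[0,\pi]$ be cut into at most $b$ intervals, $b\ge2$. Let $E_t$, $0\le t\le1$, be increasing sets with $\rho(E_t)=t$, each of which meets every interval in an initial subinterval. Then for every $n$ there is a $b$-shuffle such that, for all $k$ and $x$,*

$$e_k(x)=\#\{i\le k:\beta_i\le x\}-n\rho\bigl(E_{k/n}\cap[0,x]\bigr)=O(\ln b).$$

*Proof.* Move each cut to the nearest multiple of $\pi/n$ and discard empty intervals. By repeated bisection of their list, make the intervals the leaves of a binary tree of depth at most $\lceil\log_2b\rceil$. Each vertex is an interval $X$. The function $a_X(t)=n\rho(E_t\cap X)$ is continuous and non-decreasing, and runs from $0$ to the number of nodes in $X$.

If $X$ has left part $X'$ and right part $X''$, then $a_{X'}=g_X(a_X)$, where $g_X$ is non-decreasing and 1-Lipschitz. Define integer counters by

$$N_{[0,\pi]}(k)=k,\qquad N_{X'}=\lfloor g_X(N_X)\rfloor,\qquad N_{X''}=N_X-N_{X'} .$$

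When $k$ increases by one, exactly one leaf counter increases by one and the others do not change. At $k=n$ each counter equals the number of nodes in its interval. Let $\beta_k$ be the smallest unused node of the leaf whose counter increases at step $k$. This is a $b$-shuffle.

Let $X=[x_0,x_1]$ be split at $x$. At time $k/n$ we have $N_X-a_X=e_k(x_1)-e_k(x_0)$. The difference $e_k(x)-e_k(x_0)=N_{X'}-a_{X'}$ is within $1$ of $\vartheta(N_X-a_X)$ for some $\vartheta\in[0,1]$. So $e_k(x)$ is within $1$ of a convex combination of $e_k(x_0)$ and $e_k(x_1)$. Since $e_k(0)=e_k(\pi)=0$, we have $|e_k|\le\lceil\log_2b\rceil$ at all the cuts.

Finally, let $x$ lie in a leaf $X=[x_0,x_1]$. Up to $O(1)$, the contributions of $[x_0,x]$ to the two terms of $e_k(x)$ are $\min\{N_X,n(x-x_0)/\pi\}$ and $\min\{a_X,n(x-x_0)/\pi\}$. These differ by $O(\ln b)$. ∎

3. Let $b$ be large, and put

$$M=\lceil b^{1/4}\rceil,\quad p=b-2M^3,\quad h=\pi/p,\quad a=M^2h,\quad\delta=h/\sqrt M .$$

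Cut $[0,\pi]$ into $p$ cells of length $h$. Divide each of the $2M^2$ cells in $[0,a]\cup[\pi-a,\pi]$ into $M$ equal parts. This gives at most $b$ intervals $J$, taken half-open. Put

$$\chi(\varphi)=\Bigl(1-\frac1M\Bigr)\min\Bigl\{1,\frac\varphi a,\frac{\pi-\varphi}a\Bigr\}=\sum_{l\ge0}c_l\cos l\varphi,\qquad\psi(\varphi)=\sum_{l=1}^plc_l\cos l\varphi .$$

Here $c_l=O(1/(al^2))$ for $l\ge1$, so $\psi=O(a^{-1}\ln p)$. For $0\le y\le1/p$ and $0\le\theta\le\pi$,

$$W_{\psi\rho}(e^{-y+i\theta})=-\sum_{l=1}^pc_le^{-ly}\cos l\theta=c_0-\chi(\theta)+O\Bigl(\frac{\ln p}{M^2}\Bigr). \tag{3.1}$$

Let $s=b\eta$. If $s<\ln2$, take $V$ from Lemma 2; otherwise take $V=0$. For large $b$,

$$\sup|V'|\,\sup|\psi|\le p/M. \tag{3.2}$$

Let $\omega_t$ consist of masses $1/p$ at the points $(i+t)h$, $i=0,\dots,p-1$. For almost all $t\in(0,1)$ define

$$\mu_t=\chi\,\omega_t+\bigl(1-\chi+V'(t)\psi/p\bigr)\rho .$$

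This measure is non-negative by (3.2). Since $\chi$ is linear on each cell and $\chi(0)=\chi(\pi)$, the integral $\int\chi\,d\omega_t$ does not depend on $t$, and so equals $\int\chi\,d\rho$. Hence $\mu_t$ has mass $1$. Also $\int_0^1\mu_t\,dt=\rho$.

For an interval $J$ with left end $x_J$ put

$$x_J(t)=x_J+\pi\int_0^t\mu_u(J)\,du,\qquad E_t=\bigcup_J\,[x_J,x_J(t)).$$

These sets satisfy the hypotheses of Lemma 3, and we take the shuffle which it provides. Let $\nu_t$ consist of the masses $\mu_t(J)$ at the points $x_J(t)$. By a change of variables, $\int_0^t\nu_u\,du$ is the restriction of $\rho$ to $E_t$.

4. Write $\kappa_y(x)=\ln|1-e^{-y+ix}|$. At $z=e^{-y+i\theta}$ the kernel of $W$ is $\kappa_y(\theta-\varphi)+\kappa_y(\theta+\varphi)$. For $y\ge\delta$ and $|x|\le\pi$, the quantity $|1-e^{-y+ix}|$ is at least a constant multiple of $\delta+|x|$. Therefore

$$\kappa_y=O(\ln p),\qquad\kappa_y'=O\bigl((\delta+|x|)^{-1}\bigr),\qquad\kappa_y''=O\bigl((\delta+|x|)^{-2}\bigr). \tag{3.3}$$

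### Lemma 4

*If $z=e^{-y+i\theta}$, $y\ge\delta$ and $0\le\theta\le\pi$, then for almost all $t$*

$$pW_{\nu_t}(z)=\chi(\theta)\,\kappa_{2py}(2p\theta-2\pi t)+V'(t)W_{\psi\rho}(z)+O(M^{-1/2}).$$

*Proof.* We first prove this with $\mu_t$ in place of $\nu_t$. Extend $\chi$ by zero to $[\pi,2\pi]$, and then periodically. For a $2\pi$-periodic Lipschitz function $g$ put

$$\mathcal Rg=\frac1p\sum_{i=0}^{2p-1}g\bigl((i+t)h\bigr)-\frac1\pi\int_0^{2\pi}g\,d\varphi .$$

Only the Fourier coefficients at non-zero multiples of $2p$ contribute, so $\mathcal Rg=O(p^{-2}\operatorname{Var}g')$.

For $g(\varphi)=\kappa_y(\theta-\varphi)(\chi(\varphi)-\chi(\theta))$, the bounds (3.3) give

$$\operatorname{Var}g'\le\sup|\kappa_y|\operatorname{Var}\chi'+\frac1a\int_{-\pi}^\pi\bigl(2|\kappa_y'(x)|+|x\kappa_y''(x)|\bigr)dx=O\Bigl(\frac{\ln p}a\Bigr).$$

The factorization of $1-z^{2p}e^{-2\pi it}$ gives $p\,\mathcal R[\kappa_y(\theta-\cdot)]=\kappa_{2py}(2p\theta-2\pi t)$. Thus, for all real $\theta$,

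$$p\,\mathcal R\bigl[\kappa_y(\theta-\cdot)\chi\bigr]=\chi(\theta)\kappa_{2py}(2p\theta-2\pi t)+O(M^{-2}\ln p).$$

Add this relation to the one for $-\theta$. Since $\chi(-\theta)=0$ for $0\le\theta\le\pi$, we obtain the assertion for $\mu_t$.

To pass from $\mu_t$ to $\nu_t$, we move the mass of each $J$ to $x_J(t)$. In a divided cell, a mass of at most $3/p$ moves by at most $h/M$. In an undivided cell $J=[ih,(i+1)h)$ we have

$$x_J(t)=\bigl(i+t+V(t)\psi_J/p\bigr)h,$$

where $\psi_J$ is the mean of $\psi$ on $J$. By (3.2) the atom of $\mu_t$ moves by at most $h/M$. The remaining mass is at most $2/(pM)$ and moves by at most $h$.

In every cell, then, the integral of the displacement is at most $3h/(pM)$. By (3.3),

$$|W_{\nu_t}(z)-W_{\mu_t}(z)|=O\Bigl(\frac h{pM}\sum_{i=0}^p\frac1{\delta+ih}\Bigr)=O\Bigl(\frac{\sqrt M+\ln p}{pM}\Bigr).$$

This proves the lemma. ∎

5. *Proof of Theorem 2.* Suppose first that $\eta\ge\delta$. Let $S=\{\beta_{j+1},\dots,\beta_k\}$, and put

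$$t=\frac jn,\quad t'=\frac kn,\quad\Delta V=V(t')-V(t),\quad Z=\frac{k-j}{b\sqrt M}+\ln^2b .$$

Integration by parts, Lemma 3 and (3.3) give

$$W_S(z)=n\int_t^{t'}W_{\nu_u}(z)\,du+O(\ln^2b),\qquad|z|\le e^{-\delta}. \tag{3.4}$$

Next, for all $x$ and all $y\ge0$,

$$\int_t^{t'}\kappa_y(x-2\pi u)\,du\le\Lambda(t'-t). \tag{3.5}$$

For $y=0$ the integral is greatest when the argument ranges over an interval centred at $\pi$, and it then equals the right side. For $y>0$ the function $\kappa_y$ is a Poisson average of translates of $\kappa_0$.

The inequality $|1-e^{-\delta+ix}|^2\ge e^{-\delta}|1-e^{ix}|^2$ implies

$$W_S(e^{i\theta})\le W_S(e^{-\delta+i\theta})+(k-j)\delta .$$

We now combine (3.4), (3.5), Lemma 4 and (3.1). The last of these applies because $\delta\le1/p$, and because either $\eta\le1/p$ or $V=0$. Using $\chi(0)=0$, we obtain for $0\le\theta\le\pi$

$$W_S(e^{i\theta})\le\frac np\Bigl[\chi(\theta)\bigl(\Lambda(t'-t)-\Delta V\bigr)+c_0\Delta V\Bigr]+O(Z),$$

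$$W_S(e^{-\eta})=\frac np\,c_0\Delta V+O(Z).$$

We have $0\le\chi\le1$ and $b/p=1+O(1/M)$. Hence (2.1) gives

$$\ln\|T_{k,j}\|\le\frac nb\Bigl[\bigl(\Lambda(t'-t)-\Delta V\bigr)_+-s(t'-t)\Bigr]+O(Z). \tag{3.6}$$

If $s<\ln2$, Lemma 2 bounds the square bracket by $L(s)$, and (1.3) follows. If $s\ge\ln2$, then $\eta\ge\delta$ automatically, $V=0$, and $\Lambda(t'-t)\le(t'-t)\ln2$. This gives (1.4), and hence (1.3).

Finally, let $\eta<\delta$. Use the shuffle constructed for the value $\delta$ of $\eta$. Passing from $\delta$ to $\eta$ multiplies each factor in (1.1) by a number greater than $1$. The product of all $n$ of these numbers is $\cosh n\delta/\cosh n\eta\le e^{n\delta}$. Since $b\delta=O(M^{-1/2})$ and $L(b\delta)\le L(b\eta)$, estimate (1.3) remains valid. ∎

## 4. Stability of the block orderings

1. For $0<\alpha<\pi$ let $D_m(\alpha)$ be the set of roots of $\cos m\varphi=\cos\alpha$ in $(0,\pi)$. It has one point in each interval $((i-1)\pi/m,\,i\pi/m)$. This point increases with $\alpha$ for odd $i$ and decreases for even $i$. As $\alpha$ runs through the nodes of order $N$, the sets $D_m(\alpha)$ partition the nodes of order $mN$. We have

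$$\prod_{\varphi\in D_m(\alpha)}\frac{\cos\theta-\cos\varphi}{\cosh\eta-\cos\varphi}=\frac{\cos m\theta-\cos\alpha}{\cosh m\eta-\cos\alpha}. \tag{4.1}$$

Let $n=bN$. The *block ordering* lists the blocks $D_b(\alpha)$, where $\alpha$ runs through the nodes of order $N$ in increasing order. It is a $b$-shuffle. For $b=1,2,4,8$ it gives the orderings (1), (3), (5), (6) of [4, Section 3]. The order inside a block does not matter in what follows.

Let $s=b\eta$. By (4.1), the modulus of the product over one block is at most

$$\max\Bigl\{1,\frac{1+\cos\alpha}{\cosh s-\cos\alpha}\Bigr\}.$$

The blocks for which this exceeds $1$ come first, and they attain it simultaneously when $\cos b\theta=-1$. The incomplete blocks of a segment contribute at most $\xi^{-2b}$. Hence

$$\lim_{N\to\infty}\frac bn\ln K=\frac1\pi\int_0^\pi\ln^+\frac{1+\cos\alpha}{\cosh s-\cos\alpha}\,d\alpha. \tag{4.2}$$

The integral tends to $4G/\pi=4L(0)$ as $s\to0$. It is positive when $\cosh s<3$. When $\cosh s>3$, each block has norm at most $2/(\cosh s-1)<1$, and the ordering is stable.

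The exponent $4Gn/(\pi b)$ reaches $\ln10^{19}$, the overflow level in [4], at $n\approx37.5\,b$. On the finest grid of the first experiment in [4], overflow occurred at $n=40$–$48$, $80$–$88$ and $160$–$176$ for $b=1,2,4$. This is only a comparison, since the experiment concerns one particular matrix.

2. *Proof of Theorem 3(b).* Each factor on the left of (4.1) has modulus at most $2/(1-\cos\varphi)$, and this bound is at least $1$. So, if $\alpha$ is a node of order $N$, the product over any subset of $D_m(\alpha)$ has modulus at most

$$\prod_{\varphi\in D_m(\alpha)}\frac2{1-\cos\varphi}=\frac{4^{m-1}}{\sin^2(\alpha/2)}\le4^mN^2. \tag{4.3}$$

Put $d=b/4$, $p=2d$ and $m=8n/b^2$, so that $n=pmd$. Let $\alpha_1,\dots,\alpha_d$ be the nodes of order $d$. The ordering consists of $d$ rounds. Round $l$ lists the blocks $D_p(\varphi)$, $\varphi\in D_m(\alpha_l)$, in increasing order of $\varphi$.

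Call the nodes of round $l$ lying in $((i-1)\pi/p,\,i\pi/p)$ the piece $(i,l)$. The pieces with odd $i$ and a common value of $i-2l$ form an increasing subsequence. Those with even $i$ and a common value of $i+2l$ form a decreasing subsequence. In all there are $2(2d-1)<b$ sweeps.

A segment consists of at most two incomplete blocks, at most two incomplete rounds made of whole blocks, and a set of whole rounds. Applying (4.1) and (4.3) at these three levels gives

$$K\le\bigl(4^p(md)^2\bigr)^2\bigl(4^md^2\bigr)^2\,4^d\le n^4\,4^{16n/b^2+2b}.\qquad∎$$

3. The results are collected in the table. The second column refers to $n\to\infty$, followed by $b\to\infty$ with $b\sqrt\xi\to0$, under the divisibility conditions stated above. The third column refers to $\xi\to0$.

| Orderings | $\ln K$ | Least $b$ giving stability |
|---|---|---|
| Block orderings | $\sim\dfrac{4G}\pi\dfrac nb$ | $\sim\dfrac{\operatorname{arcosh}3}{2\sqrt\xi}\approx\dfrac{0.881}{\sqrt\xi}$ |
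| Best $b$-shuffles | $\sim\dfrac G\pi\dfrac nb$ | $\sim\dfrac{\ln2}{2\sqrt\xi}\approx\dfrac{0.347}{\sqrt\xi}$ |
| Best orderings with $b$ sweeps | of order $\dfrac n{b^2}$ | $\sim\dfrac{\ln2}{2\sqrt\xi}\approx\dfrac{0.347}{\sqrt\xi}$ |

We have not determined the exact coefficient of $n/b^2$ in the last row.
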